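\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[sc,osf]{mathpazo}
\usepackage[height=8.5in,width=6in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nys}{Nystr\"om\xspace}
\newcommand{\dpp}{\textsc{Dpp}\xspace}

\title{Nested \dpp Sampling for \nys\\ with Application to Pivoted Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landmarks drawn from a Determinantal Point Process (\dpp) give the \nys method essentially optimal worst-case guarantees, but a \dpp sample is tied to a size fixed in advance. Pivoted Cholesky adds landmarks one at a time and reads only the columns it keeps, but its guarantees are weaker. We obtain both advantages at once. We give a polynomial-time pivoting rule whose first $c$ pivots are an \emph{exact} \dpp sample of size $c$, for \emph{every} $c$. The rule rests on an explicit monotone coupling of determinantal measures, an object whose existence was known from nonconstructive matching arguments. Up to total variation error $\eps$, and for every positive semidefinite matrix, the same guarantee can be obtained in time linear in the size of the data, by reading only the diagonal, the $c$ selected columns, and $\poly(c/\eps)$ further entries. The coupling also yields a polynomial-time row pivoting rule for Gaussian elimination with polynomial growth factor.
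\end{abstract}

\section{Introduction}

Kernel methods work with a positive semidefinite (PSD) matrix $K\in\R^{N\times N}$ that is often too large to form. The \emph{\nys method} \cite{ws} replaces it by $\tilde K_C=K_{\cdot,C}K_{C,C}^{\dagger}K_{C,\cdot}$, built from a set $C$ of $c$ \emph{landmarks}. Two approaches to choosing $C$ stand out.

The first draws $C$ with probability proportional to $\det K_{C,C}$, that is, from a \emph{$c$-\dpp}. If $\lambda_1\ge\dots\ge\lambda_N$ are the eigenvalues of $K$, then for every target rank $k\le c$,
\begin{equation}\label{eq:gs}
 \E\tr(K-\tilde K_C)\;\le\;\frac{c+1}{c+1-k}\sum_{j>k}\lambda_j .
\end{equation}
The factor is optimal for $c=k$, and asymptotically optimal for $c\gg k$ \cite{drvw,bw,gs}. Li, Jegelka and Sra \cite{ljs} developed this approach for kernel methods, and showed that a Gibbs sampler runs in time linear in $N$ under a contraction condition. Unconditional mixing bounds followed \cite{aor,alovv}, as did exact samplers of cost nearly linear in $N$ \cite{dcv,cdv} and faster approximate ones \cite{alv}. All these samplers need $c$ as an input. If the approximation turns out to be too coarse, they draw a new sample, which need not contain the landmarks already paid for.

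The second approach is \emph{pivoted Cholesky}. It adds one landmark at a time, reads just the diagonal and the selected columns, and stops when the residual is small. Randomly pivoted Cholesky \cite{cetw} comes within a factor $1+\beta$ of the best rank-$k$ trace error after $O(k/\beta+k\sqrt{\log k})$ steps \cite{epperly}. At $c=k$, however, its guarantee is $2^k$ instead of $k+1$ \cite{cetw,cs}.

Can a pivoting rule follow the \dpp at every step? It would have to turn a $c$-\dpp sample into a $(c+1)$-\dpp sample by adding a single element, and thus realize a \emph{monotone coupling} of the two laws. Such couplings exist, by theorems of Feder and Mihail \cite{fm}, Lyons \cite{lyons}, and Borcea, Br\"and\'en and Liggett \cite{bbl}, and they underlie the concentration theory of \dpp{}s \cite{pp}. But they are obtained by applying Hall's or Strassen's theorem to a graph of exponential size. Finding an explicit coupling has been a long-standing problem \cite{lyons,mo}, and we know of no earlier polynomial-time construction.

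First, we give such a construction (Theorem~\ref{thm:couple}). It reveals the smaller sample in a random order, biased so that what has been revealed always looks like part of the larger sample. This yields a pivoting rule all of whose prefixes are exact \dpp samples (Theorem~\ref{thm:nested}).

Second, we derive consequences. One pivot order satisfies \eqref{eq:gs}, and the matching risk bound for kernel ridge regression, at all sizes. With constant probability it is rank-revealing at all ranks simultaneously. For Gaussian elimination, the coupling gives a rule that uses only row interchanges and has expected growth factor at most $N^2$.

Third, we make the rule run in linear time (Theorem~\ref{thm:fast}). Up to total variation error $\eps$, the first $c$ pivots and their \nys approximation cost
\[
 (c+1)N+\poly(c/\eps)\ \text{ kernel entries},\qquad O(Nc^2)+\poly(c/\eps)\ \text{ operations}.
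\]
The polynomials depend on neither $N$ nor $K$. The number of entries thus exceeds that of ordinary pivoted Cholesky only by an additive term independent of the data size. This term has very high degree, so Theorem~\ref{thm:fast} is a complexity result and not yet a practical algorithm.

\section{Background and Notation}

Throughout, $K=B^\top B$ has rank $r$, and $b_i$ is the $i$-th column of $B$. We write $K_C=K_{C,C}$, $C+i=C\cup\{i\}$, and $t_k=\sum_{j>k}\lambda_j$. Algorithms use exact real arithmetic and uniform random numbers. In Section~\ref{sec:fast} they also use square roots, $\exp$, $\log$ and integer parts at unit cost.

\textbf{The \nys Method.} If $\det K_C>0$, the residual $R_C=K-\tilde K_C$ is PSD, and
\begin{equation}\label{eq:schur}
 \det K_{C\cup J}=\det K_C\cdot\det (R_C)_J\qquad(J\cap C=\emptyset).
\end{equation}
Since $\tilde K_C$ has rank $|C|$, we have $\tr R_C\ge t_{|C|}$. A Cholesky step adds one landmark, and updates a factor of $\tilde K_C$ and the diagonal of $R_C$. It takes one column of $K$ and $O(N(|C|+1))$ operations.

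\textbf{Determinantal Point Processes.} Let $e_c=e_c(K)=\sum_{|C|=c}\det K_C$, which is the $c$-th elementary symmetric polynomial of the eigenvalues. For $0\le c\le r$, the $c$-\dpp of $K$ is the law $\nu_c(C)=\det K_C/e_c$ on $c$-sets \cite{kt}. By \eqref{eq:schur} and the inequality $e_{c+1}/e_c\le t_k/(c+1-k)$ of Guruswami and Sinop \cite{gs},
\begin{equation}\label{eq:mean}
 t_c\;\le\;\E_{C\sim\nu_c}\tr R_C=(c+1)\frac{e_{c+1}}{e_c}\;\le\;\frac{c+1}{c+1-k}\,t_k\qquad(0\le k\le c).
\end{equation}
Let $K=U\Lambda U^\top$ be an eigendecomposition, and let $\lambda_{-j}$ list all eigenvalues but the $j$-th. The Cauchy--Binet formula gives the marginals
\begin{equation}\label{eq:marg}
 \nu_c(i\in C)=\sum_j U_{ij}^2\,\pi^{(c)}_j,\qquad \pi^{(c)}_j=\frac{\lambda_j\,e_{c-1}(\lambda_{-j})}{e_c}\in[0,1],
\end{equation}
where $e_{-1}=0$. A $c$-\dpp is strongly Rayleigh \cite{aor}, hence negatively associated \cite{bbl}, and so
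\begin{equation}\label{eq:neg}
 \nu_c(I\subseteq C)\le\prod_{i\in I}\nu_c(i\in C).
\end{equation}
For a $c$-dimensional subspace $H\subseteq\R^N$, the \emph{projection} \dpp $P_H$ gives a $c$-set $C$ probability proportional to $\det(V_{C,\cdot})^2$, where the columns of $V$ are any basis of $H$. Its marginals are the diagonal entries of the orthogonal projector onto $H$ \cite{lyons}.

\section{Nested \dpp{}s for the \nys Method}\label{sec:nested}

Our main result says that the laws $\nu_1,\dots,\nu_r$ can be traversed by adding one landmark at a time.

\begin{theorem}[Nested Sampling]\label{thm:nested}
There is a randomized rule that, given a PSD matrix $K$ of rank $r$, selects pivots $i_1,\dots,i_r$ one after another so that
\[
 C_c=\{i_1,\dots,i_c\}\sim\nu_c\qquad\text{for every }c\le r.
\]
Selecting the $c$-th pivot takes $O(cN^4)$ operations.
\end{theorem}

We derive it from a statement about general set distributions. Let $\nu$ and $\nu'$ be laws on subsets of $[N]$. A \emph{pinning} is a pair $(I,O)$ of disjoint sets. It stands for the event that the random set contains $I$ and avoids $O$. The pinning is \emph{feasible} if this event has positive probability under both laws, and then $\nu_{I,O}$ and $\nu'_{I,O}$ denote the conditional laws. For a \emph{free} element $g\notin I\cup O$, put
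\[
 x_g=\nu_{I,O}(g\in S),\qquad y_g=\nu'_{I,O}(g\in T).
\]
We call the pair $(\nu,\nu')$ \emph{ordered} if $x_g\le y_g$ for every feasible pinning and every free $g$.

\begin{algorithm}
\caption{Extending a sample of $\nu$ to a sample of $\nu'$}\label{alg:extend}
\begin{algorithmic}
\STATE \textbf{Input:} an ordered pair $(\nu,\nu')$ with $\nu$ supported on $c$-sets, and a set $S$ with $\nu(S)>0$
\STATE \textbf{Output:} a set $T\supseteq S$
\STATE $I\leftarrow\emptyset$, $O\leftarrow\emptyset$
\WHILE{$|I|<c$}
 \STATE Compute $x_g$ and $y_g$ for all free $g$
 \IF{$x_g=y_g$ for some free $g$}
  \STATE Select the smallest such $g$
 \ELSE
  \STATE Set $\omega_g=x_g(1-y_g)/(y_g-x_g)$ for all free $g$
  \STATE Select a free $g$ with probability proportional to $\omega_g+\one[g\in S]$
 \ENDIF
 \STATE Add $g$ to $I$ if $g\in S$, and to $O$ otherwise
\ENDWHILE
\STATE Draw $T\sim\nu'_{I,O}$
\end{algorithmic}
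\end{algorithm}

\begin{theorem}[Explicit Monotone Coupling]\label{thm:couple}
Let $(\nu,\nu')$ be ordered, with $\nu$ supported on $c$-sets. Algorithm~\ref{alg:extend} meets only feasible pinnings, stops after at most $N$ rounds, and returns $T\supseteq S$. If $S\sim\nu$, then $T\sim\nu'$.
\end{theorem}

\begin{proof}
Let $S\sim\nu$. The \emph{history} is the sequence of selected elements $g$ together with the bits $\one[g\in S]$. We prove by induction that, after any history of positive probability, the current pinning is feasible and the conditional law of $S$ is $\nu_{I,O}$. At the same time we show that
\begin{equation}\label{eq:key}
 \Pr\bigl(g\in S\bigm|\text{history},\ g\text{ is selected next}\bigr)=y_g .
\end{equation}

Suppose first that the round selects an element with $x_g=y_g$. Then $g$ is determined by the history. Hence \eqref{eq:key} holds, and observing the bit conditions $\nu_{I,O}$ on that bit alone.

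Otherwise $x_g<y_g$ for all free $g$. The selection weights sum to
\[
 W=\sum_{g\text{ free}}\omega_g+c-|I|>0 .
\]
Since $|S|=c$ is fixed, $W$ is determined by the history. The probability $(\omega_g+\one[g\in S])/W$ of selecting $g$ therefore depends on $S$ only through the bit $\one[g\in S]$. By Bayes' rule, the law of $S$ given $g$ and this bit is again $\nu_{I,O}$ conditioned on the bit alone. Using $\omega_g+1=(1-x_g)y_g/(y_g-x_g)$, we find that, given the history,
\begin{align*}
 \Pr(g\text{ selected},\ g\in S)&=\frac{x_g(\omega_g+1)}{W}=\frac{x_g(1-x_g)}{W(y_g-x_g)}\cdot y_g,\\
 \Pr(g\text{ selected},\ g\notin S)&=\frac{(1-x_g)\,\omega_g}{W}=\frac{x_g(1-x_g)}{W(y_g-x_g)}\cdot(1-y_g).
\end{align*}
This proves \eqref{eq:key}. In both cases, \eqref{eq:key} shows that a bit observed with positive probability also has positive probability under $\nu'_{I,O}$. So the new pinning is feasible, and the induction is complete.

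By \eqref{eq:key} and the identity
\[
 \nu'_{I,O}=y_g\,\nu'_{I+g,O}+(1-y_g)\,\nu'_{I,O+g},
\]
in which a term of weight zero is omitted, the random measure $\nu'_{I,O}$ is a martingale that starts at $\nu'$. Each round pins a new element, and the stopping condition depends only on the history. Thus the final measure has expectation $\nu'$, which means that $T\sim\nu'$. At termination $I=S$, so $T\supseteq S$. Finally, an execution that is possible for one fixed $S$ in the support of $\nu$ is also possible for $S\sim\nu$. The first assertion therefore holds for every such $S$.
\end{proof}

It remains to verify the hypothesis for determinantal measures. This part is classical.

\begin{lemma}\label{lem:ordered}
The pair $(\nu_c,\nu_{c+1})$ is ordered for $c<r$. So is the pair $(P_H,P_{H'})$ for subspaces $H\subseteq H'$.
\end{lemma}

\begin{proof}
Take a feasible pinning, with set $F$ of free elements. By \eqref{eq:schur}, the conditional laws of $\nu_c$ and $\nu_{c+1}$ on $F$ are \dpp{}s of consecutive sizes for the same matrix $(R_I)_F$. So it suffices to treat the empty pinning and, by \eqref{eq:marg}, to show $\pi_j^{(c)}\le\pi_j^{(c+1)}$. Put $a_s=e_s(\lambda_{-j})$, so that $e_s=a_s+\lambda_ja_{s-1}$. Then
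\[
 \pi_j^{(c+1)}-\pi_j^{(c)}=\frac{\lambda_j\,(a_c^2-a_{c-1}a_{c+1})}{e_c\,e_{c+1}}\ge0
\]
by Newton's inequalities.

Conditioning $P_H$ on the absence of $g$ deletes row $g$ of the basis $V$. It thus replaces $H$ by its restriction to the other coordinates. Conditioning on the presence of $g$ replaces $H$ by the restriction of $\{v\in H:v_g=0\}$; to see this, choose a basis whose row $g$ has a single nonzero entry. Both operations preserve inclusion of subspaces, and $H\subseteq H'$ orders the diagonals of the two projectors.
\end{proof}

\begin{proof}[Proof (Thm.~\ref{thm:nested})]
Start with $C_0=\emptyset$, and obtain $C_{c}$ from $C_{c-1}$ by Algorithm~\ref{alg:extend} for the pair $(\nu_{c-1},\nu_{c})$. Its last line adds one free element $g$, with probability $y_g$. Theorem~\ref{thm:couple} and Lemma~\ref{lem:ordered} give $C_c\sim\nu_c$ by induction.

Each round needs marginals of $s$-\dpp{}s of $L=(R_I)_F$ with $s\le c$. Run the recursion
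\[
 P_0=\mathrm{Id},\qquad e_s(L)=\tfrac1s\tr(LP_{s-1}),\qquad P_s=e_s(L)\,\mathrm{Id}-LP_{s-1}.
\]
On the $j$-th eigenvector of $L$, the matrix $P_s$ acts as the $s$-th elementary symmetric polynomial of the other eigenvalues. By \eqref{eq:marg}, the marginals are therefore the diagonal entries of $LP_{s-1}/e_s(L)$. This costs $O(cN^3)$ operations, and is done at most $N+1$ times.
\end{proof}

\paragraph{Remarks.}
The weights in Algorithm~\ref{alg:extend} originate in the argument of Feder and Mihail \cite{fm}. Their induction verifies Hall's condition for one increasing event at a time, by conditioning on a coordinate chosen to suit that event. We choose the coordinate at random, with weights that turn their inequality into an identity for all events at once. The identity can then be run as an algorithm.

Theorem~\ref{thm:couple} uses only conditional marginals, so it applies more widely. Let $\mu$ be a homogeneous strongly Rayleigh measure, such as a weighted random spanning tree, and let $0<\mu(e\in S)<1$. The laws of $S\setminus\{e\}$ given $e\in S$ and given $e\notin S$ form an ordered pair, by conditional negative correlation. Algorithm~\ref{alg:extend} thus realizes the stochastic covering coupling of \cite{pp}. It also gives a monotone coupling of \dpp{}s with marginal kernels $0\preceq Q\preceq Q'\preceq\mathrm{Id}$, through the standard dilation: stack $Q^{1/2}$, $(Q'-Q)^{1/2}$ and $(\mathrm{Id}-Q')^{1/2}$, and complete the columns to an orthonormal basis of $\R^{3N}$. In this basis, $Q$ and $Q'$ are the leading blocks of two nested projectors.

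\section{Error Bounds along One Pivot Order}\label{sec:app}

Every guarantee for a $c$-\dpp now holds at step $c$ of a single Cholesky factorization. For kernel ridge regression, let the labels be $y=z+\xi$, where $\xi$ has mean zero and covariance $\sigma^2\mathrm{Id}$ with $\sigma>0$. For a ridge parameter $\gamma>0$, the risk is $\mathcal R(K)=\frac1N\E_\xi\|K(K+N\gamma\,\mathrm{Id})^{-1}y-z\|^2$.

\begin{corollary}\label{cor:nys}
The pivots of Theorem~\ref{thm:nested} satisfy, for all $k\le c\le r$,
\[
 \E\tr R_{C_c}\le\frac{c+1}{c+1-k}\,t_k,\qquad
 \E\sqrt{\frac{\mathcal R(\tilde K_{C_c})}{\mathcal R(K)}}\le1+\frac{c+1}{c+1-k}\cdot\frac{t_k}{N\gamma}.
\]
Moreover, with probability at least $1/2$, simultaneously for all $1\le c\le r$,
\[
 \tr R_{C_c}\le4c(c+1)^2\,t_c,\qquad \lambda_{\min}(K_{C_c})\ge\frac{\lambda_c}{4c^2(c+1)N}.
\]
\end{corollary}

\begin{proof}
The first bound is \eqref{eq:mean}. For the second we follow \cite{ljs}. The variance part of the risk is increasing in each eigenvalue, so it does not grow when $K$ is replaced by $\tilde K_C\preceq K$. The bias part is $N\gamma^2\|\alpha\|^2$ with $\alpha=(K+N\gamma\,\mathrm{Id})^{-1}z$. Its counterpart for $\tilde K_C$ involves the vector
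\[
 (\tilde K_C+N\gamma\,\mathrm{Id})^{-1}z=\alpha+(\tilde K_C+N\gamma\,\mathrm{Id})^{-1}R_C\,\alpha,
\]
whose norm is at most $(1+\tr R_C/(N\gamma))\|\alpha\|$. Now take expectations.

For the last claim, Cramer's rule and the left inequality of \eqref{eq:mean} give
\[
 \E\tr K_{C_c}^{-1}\le(N-c+1)\frac{e_{c-1}}{e_c}\le\frac{cN}{t_{c-1}}\le\frac{cN}{\lambda_c}.
\]
Apply Markov's inequality with factor $4c(c+1)$ to this quantity and to $\tr R_{C_c}$. The failure probabilities sum to at most $1/2$.
\end{proof}

The same coupling controls Gaussian elimination. Recall that the \emph{growth factor} of an elimination on $A$ is the largest magnitude of an entry in any Schur complement, divided by $\max_{i,j}|A_{ij}|$. Under partial pivoting it can reach $2^{N-1}$ \cite{wilkinson}.

\begin{corollary}\label{cor:lu}
There is a randomized polynomial-time row pivoting rule, whose $c$-th pivot depends only on the first $c$ columns, with the following property. For every invertible $A\in\R^{N\times N}$, the unit lower triangular factor $L$ and the Schur complements $A^{(c)}$ satisfy
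\[
 \E\|L_{\cdot,c}\|^2\le c(N-c+1),\qquad \E\|A^{(c)}\|_F^2\le(c+1)\|A\|_F^2 .
\]
In particular, the expected growth factor is at most $N^2$.
\end{corollary}

\begin{proof}
Let $H_c$ be the span of the first $c$ columns, and apply Algorithm~\ref{alg:extend} to $(P_{H_{c-1}},P_{H_c})$ for $c=1,\dots,N$. The proof of Lemma~\ref{lem:ordered} shows how to compute the conditional marginals in polynomial time. The set $C$ of the first $c$ pivot rows has probability $\det(V_{C,\cdot})^2$, where $V$ is an orthonormal basis of $H_c$.

What remains are standard volume sampling computations \cite{dw,ck}. In the original row order, $L_{\cdot,c}$ is the vector of $H_c$ that equals one at the last pivot $j$ and vanishes on the rest of $C$. For $i\notin C-j$, its $i$-th entry is $\pm\det V_{C-j+i,\cdot}/\det V_{C,\cdot}$. Summing over all $j\in C$ to get an upper bound,
\[
 \E\|L_{\cdot,c}\|^2\le\sum_{|C|=c}\ \sum_{j\in C}\ \sum_{i\notin C-j}\det(V_{C-j+i,\cdot})^2=c(N-c+1).
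\]
After $c$ steps, a column $a$ of $A$ has entries $\pm\det[V\ a]_{C+i,\cdot}/\det V_{C,\cdot}$ in the rows $i\notin C$. By Cauchy--Binet, its expected squared norm is at most
\[
 (c+1)\det\bigl([V\ a]^\top[V\ a]\bigr)\le(c+1)\|a\|^2 .
\]
Hence $\E\sum_{c=0}^{N-1}\|A^{(c)}\|_F^2\le N^2\|A\|_F^2\le N^4\max_{i,j}A_{ij}^2$, and Jensen's inequality bounds the growth factor.
\end{proof}

\paragraph{Remarks.}
Strong rank-revealing factorizations \cite{ge} give polynomial bounds at a prescribed rank, whereas Corollary~\ref{cor:nys} gives them at all ranks for one permutation. Nested landmarks are also what the incremental method of \cite{rcr} requires, in which $c$ serves as a regularization parameter. The mere existence of a row order with polynomial growth follows from Lyons' domination theorem; to our recollection, such an existence result appears in work of Shah and Urschel \cite{su}. Corollary~\ref{cor:lu} finds the order in polynomial time, though at a higher cost than the elimination itself.

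\section{Nested \dpp Sampling in Linear Time}\label{sec:fast}

The rule of Theorem~\ref{thm:nested} reads all of $K$. If we allow a small error, it needs to read in full only the columns that it selects.

\begin{theorem}[Linear Time]\label{thm:fast}
For every $\eps\in(0,1)$ there is a randomized pivoting rule with the following properties, for every PSD matrix $K$.
\begin{enumerate}
\item For each $c\le r$, selecting the first $c$ pivots $C_c$ and computing a factor of $\tilde K_{C_c}$ takes $O(Nc^2)+\poly(c/\eps)$ operations. It reads the diagonal of $K$, the columns $K_{\cdot,C_c}$, and at most $\poly(c/\eps)$ other entries.
\item On an extension of the probability space there is an event $\mathcal G$ with $\Pr(\mathcal G)\ge1-\eps$ such that
\[
 \Pr(\mathcal G\text{ and }C_c=C)\le\nu_c(C)\qquad\text{for all }c\le r\text{ and all }C .
\]
\end{enumerate}
In particular, each $C_c$ is within total variation distance $\eps$ of $\nu_c$, and the expectation bounds of Corollary~\ref{cor:nys} hold for expectations restricted to $\mathcal G$.
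\end{theorem}

We run Algorithm~\ref{alg:extend} inside a small random pool of candidates that contains the current landmarks. Such pools are the intermediate samples of \cite{dcv,ad}, and we draw them using ridge leverage scores \cite{am,mm}. There is one new difficulty. The scores must be independent of the current landmarks, yet the landmarks' columns are the only ones we may read. We therefore estimate a \emph{canonical} set of scores very accurately. We then erase the dependence on the landmarks by rounding to a randomly shifted grid, a device familiar from replicable learning \cite{ilps}.

Fix a step $0\le c<r$, put $m=c+1$, and let $\eta\in(0,1/2]$. For $\rho>0$ define
\[
 \tau_i(\rho)=\bigl(K(K+\rho\,\mathrm{Id})^{-1}\bigr)_{ii}=b_i^\top(BB^\top+\rho\,\mathrm{Id})^{-1}b_i,\qquad d(\rho)=\sum_i\tau_i(\rho)=\sum_j\frac{\lambda_j}{\lambda_j+\rho}.
\]
Since $d$ decreases from $r$ to $0$, there is a unique $\rho_*$ with $d(\rho_*)=c+\frac12$. The canonical scores are $\tau_i^*=\tau_i(\rho_*)$.

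Given a $c$-set $S$ with $\det K_S>0$, let $\Pi$ be the orthogonal projector onto the range of $K_{\cdot,S}$, and put
\[
 \theta=\tr R_S>0,\qquad p_i=\frac1m\Bigl(\Pi_{ii}+\frac{(R_S)_{ii}}{\theta}\Bigr).
\]
Then $p$ is a probability vector, computable from the diagonal and the columns in $S$.

\begin{lemma}\label{lem:scores}
The following bounds hold for all $i$.
\begin{enumerate}
\item[(a)] $t_c/(2m^2)\le\rho_*\le2t_c$.
\item[(b)] $\nu_c(i\in C)\le\nu_{c+1}(i\in C)\le3m\,\tau_i^*$.
\item[(c)] $\tau_i(\rho)\le(1+2\theta/\rho)\,m\,p_i$ for every $\rho>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The upper bound follows from $d(\rho)\le c+t_c/\rho$. The first $m$ terms of $d(\rho_*)$ give $m\lambda_m/(\lambda_m+\rho_*)\le m-\frac12$, that is, $\lambda_m+\rho_*\le2m\rho_*$. The terms with $j\ge m$ give $t_c/(\lambda_m+\rho_*)\le m$. Together these prove the lower bound.

(b) The first inequality is part of Lemma~\ref{lem:ordered}. By \eqref{eq:mean} and (a), $e_{c+1}/e_c\ge t_c/m\ge\rho_*/(2m)$. Hence
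\[
 \pi_j^{(c+1)}\le\min\Bigl\{1,\frac{2m\lambda_j}{\rho_*}\Bigr\}\le\frac{(2m+1)\lambda_j}{\lambda_j+\rho_*},
\]
and \eqref{eq:marg} gives the second inequality.

(c) Let $v$ be the $i$-th coordinate vector. Diagonalizing $K$ shows that
\[
 \tau_i(\rho)=\min_z\ \|z\|^2+\rho^{-1}(v-z)^\top K(v-z).
\]
Take $z=\Pi v$. Then $\|z\|^2=\Pi_{ii}$ and $\tilde K_S(v-z)=0$. Since $0\preceq R_S\preceq\theta\,\mathrm{Id}$,
\[
 (v-z)^\top K(v-z)=(v-z)^\top R_S(v-z)\le2(R_S)_{ii}+2\theta\,\Pi_{ii}=2\theta m p_i .\qedhere
\]
\end{proof}

Next we define the \emph{pool step}. Its inputs are $S$, scores $q_i\ge0$, and $n$ further indices, which may repeat. It lists these indices and the elements of $S$ in uniformly random order as $j_1,\dots,j_M$, where $M=n+c$, and forms the PSD matrix
\[
 L_{ab}=K_{j_aj_b}\big/\sqrt{q_{j_a}q_{j_b}}\qquad(a,b\in[M]).
\]
Let $A\subseteq[M]$ be the positions occupied by $S$. If $L$ has rank greater than $c$, the step applies Algorithm~\ref{alg:extend} to $A$, with the $c$-\dpp and the $(c+1)$-\dpp of $L$. It obtains $A+a$ and returns $S+j_a$. Otherwise it \emph{falls back} to adding an index with the largest $(R_S)_{ii}$. In both cases the returned set has positive determinant.

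\begin{lemma}\label{lem:pool}
Let $q$ be a fixed vector with $\tau_i^*\le q_i\le3\tau_i^*$, and let $n\ge18m^3/\eta^2$. Suppose that $S\sim\nu_c$, and that the $n$ further indices are independent of $S$ and i.i.d.\ with law $\bar q=q/\sum_iq_i$. Then the output of the pool step is within total variation distance $\eta$ of $\nu_{c+1}$.
\end{lemma}

\begin{proof}
For $s\in\{c,c+1\}$, consider the following experiment. Place a sample of $\nu_s$, in random order, at a uniformly random $s$-set $A\subseteq[M]$. Fill the other positions independently from $\bar q$. An index with $q_i=0$ has $b_i=0$ and never occurs. With respect to $\bar q^{\otimes s}$, the randomly ordered sample has density
\[
 f_s(i_1,\dots,i_s)=\frac{\det(K_{i_ai_b})_{a,b\le s}}{s!\,e_s\prod_a\bar q_{i_a}} .
\]
So the list $j=(j_1,\dots,j_M)$ has density $Z_s(j)=\binom Ms^{-1}\sum_{|A|=s}f_s(j_A)$ with respect to $\bar q^{\otimes M}$. Moreover, $f_s(j_A)$ is a constant multiple of $\det L_A$. Given $j$, the set $A$ is therefore an $s$-\dpp sample of $L$.

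The pool step performs this experiment with $s=c$. Let $\kappa_j$ be the law of its output given $j$. If $Z_{c+1}(j)>0$, then also $Z_c(j)>0$, and Theorem~\ref{thm:couple} shows that $\kappa_j$ is the image of the $(c+1)$-\dpp of $L$ under $a\mapsto j_a$. Let $\E$ now denote expectation over $j\sim\bar q^{\otimes M}$. The output has law $\E[Z_c\,\kappa_j]$, while the experiment with $s=c+1$ shows that $\nu_{c+1}=\E[Z_{c+1}\,\kappa_j]$. Their distance is at most $\frac12\E|Z_c-Z_{c+1}|$. Since $\E Z_s=1$, it suffices to prove $\E Z_s^2\le1+\eta^2$ for both values of $s$.

We have $\sum_iq_i\le3m$, so Lemma~\ref{lem:scores}(b) gives $\nu_s(i\in C)\le D\bar q_i$ with $D=9m^2$. Write $(s)_t=s(s-1)\cdots(s-t+1)$. By \eqref{eq:neg}, the marginal density of any $t$ coordinates under $f_s$ is at most $D^t/(s)_t$. If $|A\cap A'|=t$, then $\E[f_s(j_A)f_s(j_{A'})]$ is the second moment of this marginal density, and so it is also at most $D^t/(s)_t$. Two independent uniform $s$-subsets of $[M]$ share exactly $t$ elements with probability at most
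\[
 \binom st\frac{(s)_t}{(M)_t}\le\binom st\frac{(s)_t}{n^t}.
\]
Therefore $\E Z_s^2\le(1+D/n)^s\le\exp(9m^3/n)\le\exp(\eta^2/2)\le1+\eta^2$.
\end{proof}

Algorithm~\ref{alg:fast} supplies the inputs for the pool step. It uses the parameters
\begin{gather*}
 \Gamma=\frac{9m^4}{\eta},\qquad n=\Bigl\lceil\frac{18m^3}{\eta^2}\Bigr\rceil,\qquad n_1=\Bigl\lceil\frac{6\Gamma n}{\eta}\Bigr\rceil,\qquad h=\frac{\eta}{3(n_1+m)},\\
 \delta=\frac{h}{50m},\qquad n_2=\Bigl\lceil\frac{\Gamma^2}{\eta\delta^2}\Bigr\rceil,\qquad\rho_0=\frac{\eta\theta}{4m^3}.
\end{gather*}
By Lemma~\ref{lem:scores}(c),
\begin{equation}\label{eq:env}
 \tau_i(\rho)\le\Gamma p_i\qquad\text{for all $i$ and all }\rho\ge\rho_0 .
\end{equation}
For $u\in[0,1]$ and $z>0$, let $\lceil z\rceil_u$ be the smallest number $\exp(\ell+u)\ge z$ with $\ell\in\mathbb Z$, and put $\lceil0\rceil_u=0$. For uniform $u$ and $z,z'>0$,
\begin{equation}\label{eq:round}
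 \Pr\bigl(\lceil z\rceil_u\ne\lceil z'\rceil_u\bigr)\le|\log(z/z')| .
\end{equation}

\begin{algorithm}
\caption{One pivot in linear time}\label{alg:fast}
\begin{algorithmic}[1]
\STATE Draw pilot indices $l_1,\dots,l_{n_2}$ independently from $p$. They define
\[
 \hat\Sigma=\frac1{n_2}\sum_a\frac{b_{l_a}b_{l_a}^\top}{p_{l_a}},\qquad
 \hat\tau_i(\rho)=b_i^\top(\hat\Sigma+\rho\,\mathrm{Id})^{-1}b_i,\qquad
 \hat d(\rho)=\frac1{n_2}\sum_a\frac{\hat\tau_{l_a}(\rho)}{p_{l_a}}.
\]
\STATE Find the smallest $\hat\rho\le4\theta$ among $\rho_0,\rho_0e^{h},\rho_0e^{2h},\dots$ with $\hat d(\hat\rho)\le c+\frac12$.
\STATE Draw $u$ uniformly from $[0,1]$, and define $\hat q_i=\lceil\hat\tau_i(\hat\rho)\rceil_u$.
\STATE Draw $n_1$ proposals independently from $p$. Accept each proposal $i$ independently, with probability $\min\{1,\hat q_i/(3\Gamma p_i)\}$.
\STATE Run the pool step on $S$, the scores $\hat q$, and the first $n$ accepted proposals. If $\hat\rho$ does not exist or fewer than $n$ proposals are accepted, fall back instead.
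\end{algorithmic}
\end{algorithm}

The matrix $\hat\Sigma$ is never formed. With $J=(l_1,\dots,l_{n_2})$ and $\Delta=\mathrm{diag}(n_2p_{l_a})$, the Woodbury identity gives
\begin{equation}\label{eq:wood}
 \hat\tau_i(\rho)=\rho^{-1}\bigl(K_{ii}-K_{i,J}(K_{J,J}+\rho\Delta)^{-1}K_{J,i}\bigr).
\end{equation}
We evaluate this only at the pilot indices, the proposals, and the elements of $S$. The accuracy of the pilot follows from a second moment calculation, given in Appendix~\ref{app:pilot}.

\begin{lemma}\label{lem:pilot}
Fix $S$ such that $\rho_0\le\rho_*/2$. With probability at least $1-3\eta$ over the pilot, $\hat\rho$ exists and $|\log(\hat\tau_i(\hat\rho)/\tau_i^*)|\le3h$ for every $i$ with $b_i\ne0$.
\end{lemma}

\begin{proof}[Proof (Thm.~\ref{thm:fast})]
To pass from $C_c$ to $C_{c+1}$, run Algorithm~\ref{alg:fast} with $\eta=\eta_c=\eps/(7m(m+1))$, and then read the column of the new pivot.

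\emph{Cost.} We maintain the Cholesky factor, the diagonal of $R_S$, an orthonormal basis of the range of $K_{\cdot,S}$, and the diagonal of $\Pi$. Updating them takes $O(Nm)$ operations. An alias table for $p$ takes $O(N)$ operations, after which each draw takes constant time. The numbers $n$, $n_1$, $n_2$ and the length of the grid in line~2 are polynomial in $m/\eta$. By \eqref{eq:wood} and Theorem~\ref{thm:nested}, so are all remaining operations and kernel entries. Summing over the steps proves the first claim.

\emph{One step.} Let $\mathsf M_c$ be the transition kernel of Algorithm~\ref{alg:fast}. We show that
\begin{equation}\label{eq:onestep}
 \|\nu_c\mathsf M_c-\nu_{c+1}\|_{\mathrm{TV}}\le7\eta .
\end{equation}
Let $S\sim\nu_c$, and call $S$ \emph{good} if $\rho_0\le\rho_*/2$. Define an ideal step that uses the same $u$ and the scores $q_i=\lceil\tau_i^*\rceil_u$. These satisfy $\tau_i^*\le q_i\le3\tau_i^*$ and do not depend on $S$.

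If $S$ is good, the ideal step uses the same proposals and the same uniform acceptance variables as line~4. It accepts with probability $q_i/(3\Gamma p_i)$, which is at most one by \eqref{eq:env}. If necessary it continues past $n_1$ proposals, until $n$ have been accepted. If $S$ is not good, it draws $n$ indices directly from $\bar q$. It then runs the pool step with the scores $q$. In either case, given $S$ and $u$, its $n$ indices are i.i.d.\ with law $\bar q$. By Lemma~\ref{lem:pool}, applied conditionally on $u$, the ideal output is within distance $\eta$ of $\nu_{c+1}$.

The two steps give identical inputs to the pool step unless one of the following occurs.
\begin{itemize}
\item $S$ is not good, that is, $\theta>2m^3\rho_*/\eta$. By \eqref{eq:mean} and Lemma~\ref{lem:scores}(a), $\E\theta\le mt_c\le2m^3\rho_*$. So this has probability at most $\eta$.
\item $S$ is good, but the conclusion of Lemma~\ref{lem:pilot} fails. This has probability at most $3\eta$.
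\item That conclusion holds, but $\hat q_i\ne q_i$ for an element of $S$ or for one of the first $n_1$ proposals. These indices and the pilot are independent of $u$. By \eqref{eq:round}, the probability is at most $3h(n_1+c)\le\eta$.
\item $S$ is good, but the ideal step needs more than $n_1$ proposals. Each is accepted with probability $\sum_iq_i/(3\Gamma)\ge1/(6\Gamma)$. By Markov's inequality, the probability is at most $6\Gamma n/n_1\le\eta$.
\end{itemize}
Adding these bounds proves \eqref{eq:onestep}.

\emph{All steps.} For the analysis only, when the chain moves to a $(c+1)$-set $T$, let it \emph{survive} with probability $\min\{1,\nu_{c+1}(T)/(\nu_c\mathsf M_c)(T)\}$. Let $\sigma_c(C)$ be the probability that $C_c=C$ and that the chain has survived so far. Then $\sigma_0=\nu_0$. If $\sigma_c\le\nu_c$ pointwise, then $\sigma_{c+1}\le\nu_{c+1}$ pointwise, and the mass lost in this step is at most
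\[
 \sum_T\bigl((\nu_c\mathsf M_c)(T)-\nu_{c+1}(T)\bigr)_+\le7\eta_c .
\]
Since $\sum_c7\eta_c\le\eps$, the event $\mathcal G$ that the chain survives all steps has the required properties.
\end{proof}

\paragraph{Remarks.}
The theorem assumes nothing about coherence, spectral decay or conditioning, and the rule is not told when it will be stopped. We have made no attempt to optimize the polynomial. The pool has $O(m^3/\eta^2)$ elements, but the pilot has $O(m^{24}/\eta^{13})$. Almost all of the overhead is therefore spent on making the scores independent of $S$ without reading another column.

\section{Conclusion}

A \dpp sample can be enlarged by one element, exactly and in polynomial time. Consequently a single pivoted Cholesky factorization can carry the guarantees of \dpp-\nys at every size. Up to an error $\eps$, it can do so while reading only the diagonal, its own pivot columns, and a number of further entries independent of $N$.

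Our results are theoretical and assume exact arithmetic, and we report no experiments. Two questions remain open. The first is whether one nested rule can be both exact and linear in $N$; we achieve each property separately. The second is whether the additive overhead can be made small enough to compete with randomly pivoted Cholesky in practice.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\small
\bibitem{am} A.~El Alaoui and M.~W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. \emph{NIPS}, 2015.
\bibitem{ad} N.~Anari and M.~Derezi\'nski. Isotropy and log-concave polynomials: Accelerated sampling and high-precision counting of matroid bases. \emph{FOCS}, 2020.
\bibitem{alovv} N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant, and T.-D. Vuong. Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests. \emph{STOC}, 2021.
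\bibitem{alv} N.~Anari, Y.~P. Liu, and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. \emph{FOCS}, 2022.
\bibitem{aor} N.~Anari, S.~Oveis Gharan, and A.~Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. \emph{COLT}, 2016.
\bibitem{bw} M.-A. Belabbas and P.~J. Wolfe. Spectral methods in machine learning and new strategies for very large datasets. \emph{PNAS}, 106, 2009.
\bibitem{bbl} J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 22, 2009.
\bibitem{cdv} D.~Calandriello, M.~Derezi\'nski, and M.~Valko. Sampling from a $k$-DPP without looking at all items. \emph{NeurIPS}, 2020.
\bibitem{cetw} Y.~Chen, E.~N. Epperly, J.~A. Tropp, and R.~J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.}, 78, 2025.
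\bibitem{cs} M.~J. Colbrook and G.~Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.
\bibitem{ck} A.~Cortinovis and D.~Kressner. Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. Preprint, 2024.
\bibitem{dcv} M.~Derezi\'nski, D.~Calandriello, and M.~Valko. Exact sampling of determinantal point processes with sublinear time preprocessing. \emph{NeurIPS}, 2019.
\bibitem{dw} M.~Derezi\'nski and M.~K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{JMLR}, 19, 2018.
\bibitem{drvw} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.
\bibitem{epperly} E.~N.~W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
\bibitem{fm} T.~Feder and M.~Mihail. Balanced matroids. \emph{STOC}, 1992.
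\bibitem{ge} M.~Gu and S.~C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.}, 17, 1996.
\bibitem{gs} V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. \emph{SODA}, 2012.
\bibitem{ilps} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{kt} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 5, 2012.
\bibitem{ljs} C.~Li, S.~Jegelka, and S.~Sra. Fast DPP sampling for Nystr\"om with application to kernel methods. \emph{ICML}, 2016.
\bibitem{lyons} R.~Lyons. Determinantal probability measures. \emph{Publ. Math. IH\'ES}, 98, 2003.
\bibitem{mo} J.~M{\o}ller and E.~O'Reilly. Couplings for determinantal point processes and their reduced Palm distributions with a view to quantifying repulsiveness. \emph{J. Appl. Probab.}, 58, 2021.
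\bibitem{mm} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. \emph{NIPS}, 2017.
\bibitem{pp} R.~Pemantle and Y.~Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.}, 23, 2014.
\bibitem{rcr} A.~Rudi, R.~Camoriano, and L.~Rosasco. Less is more: Nystr\"om computational regularization. \emph{NIPS}, 2015.
\bibitem{su} R.~Shah and J.~Urschel. Entry growth in Gaussian elimination. Preprint, 2026.
\bibitem{wilkinson} J.~H. Wilkinson. Error analysis of direct methods of matrix inversion. \emph{J. ACM}, 8, 1961.
\bibitem{ws} C.~Williams and M.~Seeger. Using the Nystr\"om method to speed up kernel machines. \emph{NIPS}, 2001.
\end{thebibliography}

\appendix
\section{Accuracy of the Pilot Sample}\label{app:pilot}

\begin{proof}[Proof (Lemma~\ref{lem:pilot})]
Let $\Sigma=BB^\top$ and $\rho_\pm=\rho_*e^{\pm h}$. Since $h\le1/3$, both $\rho_\pm$ are at least $\rho_*/2\ge\rho_0$. By \eqref{eq:env}, $p_i=0$ implies $b_i=0$, so $\E\hat\Sigma=\Sigma$.

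\emph{Scores at a fixed scale.} Put $v_i=(\Sigma+\rho_0\mathrm{Id})^{-1/2}b_i$. Then $\|v_iv_i^\top/p_i\|_F=\tau_i(\rho_0)/p_i\le\Gamma$ whenever $p_i>0$. Independence of the pilot indices gives
\[
 \E\bigl\|(\Sigma+\rho_0\mathrm{Id})^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\rho_0\mathrm{Id})^{-1/2}\bigr\|_F^2\le\Gamma^2/n_2\le\eta\delta^2 .
\]
With probability at least $1-\eta$ this norm is at most $\delta$. In that case, for all $\rho\ge\rho_0$,
\[
 (1-\delta)(\Sigma+\rho\,\mathrm{Id})\preceq\hat\Sigma+\rho\,\mathrm{Id}\preceq(1+\delta)(\Sigma+\rho\,\mathrm{Id}),
\]
and consequently
\begin{equation}\label{eq:tauhat}
 \frac{\tau_i(\rho)}{1+\delta}\le\hat\tau_i(\rho)\le\frac{\tau_i(\rho)}{1-\delta}\qquad\text{for all }i .
\end{equation}

\emph{The effective dimension.} For $\rho\ge\rho_0$, the average $\tilde d(\rho)=n_2^{-1}\sum_a\tau_{l_a}(\rho)/p_{l_a}$ has mean $d(\rho)$ and variance at most $\Gamma^2/n_2$. By Chebyshev's inequality, with probability at least $1-2\eta$ we have $|\tilde d(\rho_\pm)-d(\rho_\pm)|\le\delta$ for both signs. Assume this and \eqref{eq:tauhat} from now on. Since $d(\rho_\pm)\le e^hm$, we have $\tilde d(\rho_\pm)\le2m$, and hence
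\[
 |\hat d(\rho_\pm)-d(\rho_\pm)|\le2\delta\cdot2m+\delta\le h/10 .
\]

\emph{Locating $\rho_*$.} With $w_j=\lambda_j/(\lambda_j+\rho)$,
\[
 -\rho\,d'(\rho)=\sum_jw_j(1-w_j)\ge\frac12\sum_j\min\{w_j,1-w_j\}\ge\frac12\,\mathrm{dist}\bigl(d(\rho),\mathbb Z\bigr).
\]
As a function of $\log\rho$, therefore, $d$ decreases at rate at least $1/8$ as long as it is within $1/4$ of $c+\frac12$. This gives $d(\rho_+)\le c+\frac12-\frac h8$ and $d(\rho_-)\ge c+\frac12+\frac h8$, so
\[
 \hat d(\rho_+)<c+\tfrac12<\hat d(\rho_-).
\]
The function $\hat d$ is nonincreasing. The first grid point at or above $\rho_+$ is at most $\rho_*e^{2h}\le4t_c\le4\theta$, by Lemma~\ref{lem:scores}(a). Hence $\hat\rho$ exists, and $|\log(\hat\rho/\rho_*)|\le2h$.

Finally, if $b_i\neq0$, then $\log\tau_i$ is a $1$-Lipschitz function of $\log\rho$. Together with \eqref{eq:tauhat}, this yields $|\log(\hat\tau_i(\hat\rho)/\tau_i^*)|\le2h+2\delta\le3h$.
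\end{proof}

\end{document}
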